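# Geometric designs for inverse polynomial regression models of arbitrary degree

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the inverse polynomial model $u/(\theta_0+\dots+\theta_nu^n)$ with nonnegative coefficients and homoscedastic errors on an interval $[s,t]\subset(0,\infty)$, when no guess for the coefficients is available. Let $L=\log(t/s)$. The geometric design, under which $\log u$ is uniformly distributed, has efficiency at least $1/(60\max\{1,L\})$ for the $D$-, $D_1$-, $A$- and $E$-criteria and for every single coefficient. This holds for all degrees and all such parameters simultaneously. For the $D$-criterion and $n\ge2$ no design guarantees more, up to an absolute constant. For a fixed interval and $n\to\infty$, the minimax prediction variance is asymptotic to $2\pi^{-2}Ln\log n$, and every asymptotically minimax sequence of designs converges weakly to the geometric design. The same quantity is, asymptotically, the number of support points that is necessary and sufficient for attaining the minimax variance.

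*Key words and phrases:* Chebyshev systems, geometric designs, harmonic measure, inverse polynomials, minimax designs.

## 1. Introduction

The inverse polynomial model of Nelder (1966) has expected response
$$\mathbb E(Y|u)=\frac{u}{P(u)},\qquad P(u)=\theta_0+\theta_1u+\dots+\theta_nu^n. \tag{1.1}$$
We assume throughout that the coefficients are nonnegative, so that the response is positive and finite for $u>0$. The case $n=1$ is the Michaelis–Menten model, and $n=2$ is used for crop yields and lactation curves. Experimenters often choose the levels of $u$ in geometric progression, for instance by serial dilution.

For $n=2$ there is theoretical support for this practice. Cobby, Chapman and Pike (1986) and Haines (1992) found that the three points of the local $D$-optimal design form a geometric progression. Dette and Kiss (2009) proved this for the $D$-, $D_1$-, $E$- and extrapolation criteria on sufficiently large design spaces. Dette and Kiss (2012) explained it by a symmetry of models with palindromic denominators. Other results on rational models are due to He, Studden and Sun (1996), Dette, Haines and Imhof (1999) and Imhof and Studden (2001), and Papp (2012) gave a general algorithm.

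These designs depend on the degree, on the criterion, and on a guess or a prior for the parameters. Maximin designs avoid the guess, but they have been studied mainly for a fixed model with one nonlinear parameter [see Dette and Biedermann (2003)]. In that setting Braess and Dette (2007) bounded the maximin efficiency from below by mixing local optimal designs along a grid of parameters, with constants that depend on the model. They also showed that the number of support points grows without bound as the parameter range grows.

This paper asks whether geometric allocation can be justified when the degree is arbitrary, all coefficients are unknown, and several criteria matter. The response (1.1) can have a peak of relative width of order $1/n$ anywhere in the design space, so one might expect the guarantee of any fixed design to deteriorate with $n$. We show that for the usual estimation criteria it does not. For the largest prediction variance there is a loss of order $\log n$, which we determine with its exact constant. In that problem geometric allocation is the only possible limit of minimax designs. It therefore has the role that the arcsine law has for ordinary polynomials of large degree [see Kiefer and Studden (1976)].

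Section 2 collects notation and classical facts. Section 3 proves the efficiency bounds that are uniform in the degree and the parameters. Section 4 solves the minimax problem asymptotically and finds the number of levels required. Section 5 treats several factors and discusses the limits of the results.

## 2. Preliminaries

Let $\mathcal U=[s,t]$ with $0<s<t<\infty$, and put
$$L=\log(t/s),\qquad \Lambda=\max\{1,L\},\qquad \Theta_n=[0,\infty)^{n+1}\setminus\{0\}.$$
Observations are independent and normal, with mean (1.1) and constant variance. A design $\xi$ is a probability measure on $\mathcal U$, and $\|\cdot\|_\xi$ is the norm of $L^2(\xi)$. The *geometric design* is
$$\lambda(du)=\frac{du}{Lu}.$$
It is the limit of equally weighted geometric progressions from $s$ to $t$.

The gradient of (1.1) is $f(u,\theta)=-w(u)(1,u,\dots,u^n)^T$, where $w(u)=u/P(u)^2$. The information matrix is $M(\xi,\theta)=\int ff^Td\xi$. Let $\Pi_m$ denote the real polynomials of degree at most $m$, and let $[S]$ be the coefficient vector of $S\in\Pi_n$. Then $[S]^TM(\xi,\theta)[S]=\|wS\|_\xi^2$, and
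$$c^TM^-(\xi,\theta)c=\sup_{S\in\Pi_n}\frac{(c^T[S])^2}{\|wS\|_\xi^2}. \tag{2.1}$$
Here $0/0=0$, and both sides are infinite if $c^T\theta$ is not estimable.

The following criteria are to be maximized [see Pukelsheim (1993)]. Each is zero if the parameters concerned are not estimable.

- The $c$-criterion is $(c^TM^-c)^{-1}$. Extrapolation to $x_e$ corresponds to $c=f(x_e,\theta)$.
- The $D_r$-criterion is $\det(K^TM^-K)^{-1/r}$, where the columns of $K$ are the last $r$ unit vectors. The case $r=n+1$ is the $D$-criterion.
- Kiefer's $\Phi_q$-criterion is $1/\|K^TM^-K\|_q$, where $\|\cdot\|_q$ is the $\ell^q$-norm of the eigenvalues. We allow any $K$ whose columns are positive multiples of distinct unit vectors, so that subsets of the coefficients and standardized criteria are included. The cases $q=1$ and $q=\infty$ are the $A$- and $E$-criteria.

The efficiency of $\xi$ relative to the local optimal design is
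$$\mathrm{eff}_\Phi(\xi,\theta)=\Phi(M(\xi,\theta))\big/\sup\nolimits_{\xi'}\Phi(M(\xi',\theta)).$$

The functions $w,uw,\dots,u^mw$ form a Chebyshev system. Hence there is $T_m\in\Pi_m$ with $|wT_m|\le1$ on $\mathcal U$ such that $wT_m$ alternates between $1$ and $-1$ at points $u_0<\dots<u_m$ of $\mathcal U$ [see Karlin and Studden (1966)]. It has degree $m$, with one zero in each interval $(u_{j-1},u_j)$. By (2.1), every design satisfies
$$c^TM^-(\xi,\theta)c\ge(c^T[T_n])^2. \tag{2.2}$$

We also need the harmonic measure $\omega_z$ of an interval $E=[a,b]$, seen from $z\in\overline{\mathbb C}\setminus E$ [see Ransford (1995)]. Write $p_y(x)=y/(\pi(x^2+y^2))$ for the Poisson kernel. The function
$$v=\sqrt{(z-a)/(z-b)}$$
maps $\overline{\mathbb C}\setminus E$ conformally onto the right half-plane. The boundary point $ix$ corresponds to $U(x)=(bx^2+a)/(x^2+1)$. The measure $\omega_z$ is the image under $U$ of the density $p(x)=p_{\operatorname{Re}v}(x-\operatorname{Im}v)$. For real $z$ it has the density
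$$\frac{\sqrt{(z-a)(z-b)}}{\pi|z-u|\sqrt{(u-a)(b-u)}}, \tag{2.3}$$
and $\omega_\infty$ is the arcsine law. Poisson's formula gives
$$\log|v+\gamma|\le\int p(x)\log|ix+\gamma|\,dx,\quad\text{with equality if }\operatorname{Re}\gamma\ge0. \tag{2.4}$$
Suppose $Q$ is a rational function with no poles in $\overline{\mathbb C}\setminus E$. Factorizing $Q$ as a rational function of $v$ and using (2.4), we get
$$\log|Q(z)|\le\int\log|Q|\,d\omega_z. \tag{2.5}$$

## 3. Uniform $c$-, $D$- and $E$-efficiency

**Theorem 3.1.** *For all $n\ge1$, all $\theta\in\Theta_n$ and all $0<s<t<\infty$,*
$$\mathrm{eff}_\Phi(\lambda,\theta)\ge\frac1{60\Lambda}$$
*for each of the following criteria:*

*(i) the $D_r$-criterion, for $1\le r\le n+1$;*

*(ii) the $c$-criterion, for every $c\ne0$ such that the numbers $(-1)^jc_j$ are all nonnegative or all nonpositive, and in particular for each single coefficient;*

*(iii) the $\Phi_q$-criterion, for $1\le q\le\infty$ and any subset and scaling of the coefficients.*

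*The $D_1$-efficiency is at least $1/(15\Lambda)$. The efficiency for extrapolation is at least $(1-t/x_e)/(15\Lambda)$ if $x_e>t$, and at least $(1-x_e/s)/(15\Lambda)$ if $0<x_e<s$.*

**Proof.** There are four steps.

- (A) We show that the geometric mean of $|wT_m|$ between its extreme alternation points is bounded below by an absolute constant.
- (B) We show that these two points are not too close together.
- (C) We compare an arbitrary polynomial with $T_m$ in the complex plane.
- (D) We apply the comparison to the criteria.

Fix $1\le m\le n$. Write $T=T_m$, $a=u_0$, $b=u_m$ and $E=[a,b]$, and let $z_1<\dots<z_m$ be the zeros of $T$.

**(A)** Put $H(z)=-\int\log|wT|\,d\omega_z$. We claim that
$$H(z)\le1\quad(z\in\overline{\mathbb R}\setminus E),\qquad H(iy)\le\tfrac32\quad(y\in\mathbb R). \tag{3.1}$$

On $[u_{j-1},u_j]$ we have, with a constant $C>0$,
$$\frac{|u-z_j|}{|w(u)T(u)|}=C\,\frac{P(u)^2}{u}\prod_{i<j}\frac1{u-z_i}\prod_{i>j}\frac1{z_i-u}.$$
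Expand each fraction in the two products as a geometric series. Since $\theta_i\ge0$ and $z_i>0$, the right side is a Laurent series in $u$ with nonnegative coefficients. Every integer power of $u$ is convex on $(0,\infty)$, so the right side is convex.

It is therefore bounded above by its chord $l$, the affine function with $l(u_{j-1})=z_j-u_{j-1}$ and $l(u_j)=u_j-z_j$. Consequently
$$|w(u)T(u)|\ge|\phi(u)|\quad\text{on }[u_{j-1},u_j],\qquad \phi(u)=\frac{u-z_j}{l(u)}. \tag{3.2}$$
The function $\phi$ is a Möbius map of $[u_{j-1},u_j]$ onto $[-1,1]$.

Let $z\in\overline{\mathbb R}\setminus E$. Substituting $x=\phi(u)$ in (2.3), we see that the restriction of $\omega_z$ to $[u_{j-1},u_j]$ is carried to a density of the form
$$g(x)=|l_1(x)|^{-1}|l_2(x)l_3(x)|^{-1/2}.$$
Here the $l_i$ are real affine functions without zeros in $(-1,1)$. Thus $g$ is log-convex, hence convex, and $g(x)+g(-x)$ is nondecreasing on $[0,1)$. The function $-\log x$ is decreasing and has integral 1 over $(0,1)$. Chebyshev's integral inequality and (3.2) give
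$$-\int_{u_{j-1}}^{u_j}\log|wT|\,d\omega_z\le-\int_{-1}^1g(x)\log|x|\,dx\le\omega_z([u_{j-1},u_j]).$$
Summing over $j$ proves the first part of (3.1).

For the second part we may assume $y>0$. Let $H_B$ be the solution of the Dirichlet problem outside $E$ with continuous boundary values $\min\{B,-\log|wT|\}$, where $B>0$. It is nonnegative and continuous on $\overline{\mathbb C}$, and $H_B\le1$ on the negative axis. Poisson's formulas for the upper half-plane and for $\mathbb C\setminus[0,\infty)$ read
$$H_B(iy)=\int_{-\infty}^\infty\frac{y\,H_B(u)\,du}{\pi(u^2+y^2)},\qquad H_B(-y)=\int_0^\infty\frac{\sqrt y\,H_B(u)\,du}{\pi(u+y)\sqrt u}.$$
For $u>0$ the first kernel is at most the second, because $\sqrt{uy}\,(u+y)\le u^2+y^2$. Hence $H_B(iy)\le\frac12+H_B(-y)\le\frac32$. Letting $B\to\infty$ completes the proof of (3.1).

**(B)** Put $k=\sqrt{a/b}$ and $\kappa=(1-k)/(1+k)$. We claim that
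$$\frac L\kappa\le\frac{8n\Lambda}m,\qquad\text{and}\qquad\frac L\kappa\le6\Lambda\ \text{ if }m=n. \tag{3.3}$$
If $E=\mathcal U$, then $\kappa/L=\tanh(L/4)/L\ge\tanh(1/4)/\Lambda>1/(6\Lambda)$, and both bounds hold.

Otherwise $(wT)'$ vanishes at $a$ or at $b$. Nonnegativity of the coefficients gives
$$-2n\le uw'(u)/w(u)\le1. \tag{3.4}$$
If $(wT)'(b)=0$, then $mb/(b-a)\le\sum_ib/(b-z_i)\le2n$. If $(wT)'(a)=0$, then $a/(b-a)\le\sum_ia/(z_i-a)\le1$. In both cases $1-k^2\ge m/(2n)$. So $\kappa\ge(1-k^2)/4\ge m/(8n)$, and for $m=n$ we have $\kappa\ge3-2\sqrt2>1/6$. This proves (3.3).

**(C)** Let $S\in\Pi_m\setminus\{0\}$ and $z\in\overline{\mathbb C}\setminus E$. By (2.5),
$$\log|(S/T)(z)|^2\le2H(z)+\int\log(wS)^2\,d\omega_z.$$
With $v$, $U$ and $p$ as in Section 2, put
$$J(x)=\frac{|U'(x)|}{U(x)}=\frac{2(1-k^2)|x|}{(x^2+k^2)(x^2+1)}.$$
Then $\int_{\mathbb R}(wS)^2(U(x))J(x)\,dx=2L\|wS\|_\lambda^2$. Jensen's inequality yields
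$$\int\log(wS)^2\,d\omega_z\le\log\big(2L\|wS\|_\lambda^2\big)+\int p\log p-\int p\log J.$$
Both integrals on the right follow from the equality case of (2.4):
$$\int p\log p=-\log(4\pi\operatorname{Re}v),\qquad\int p\log J=\log\frac{2(1-k^2)|v|}{|v+k|^2|v+1|^2}.$$
Moreover,
$$\frac{|v+k||v+1|}{|v|}\le|v|+\frac k{|v|}+1+k\le2(1+k)\max\Big\{1,|v|,\frac k{|v|}\Big\}.$$
Combining these estimates gives
$$|(S/T)(z)|^2\le\frac{e^{2H(z)}L}{\pi\kappa}\cdot\frac{\max\{1,|v|^2,k^2/|v|^2\}}{\cos\arg v}\,\|wS\|_\lambda^2. \tag{3.5}$$

**(D)** *The $D_r$-criteria.* Let $h_m(\xi)$ be the minimum of $\|wS\|_\xi^2$ over monic $S$ of degree $m$. By Gram–Schmidt orthogonalization, the $D_r$-criterion equals $\big(\prod_{m=n-r+1}^nh_m(\xi)\big)^{1/r}$.

Let $\gamma_m$ be the leading coefficient of $T_m$. Take $z=\infty$ in (3.5), so that $v=1$. For every design $\xi$ and $1\le m\le n$ we obtain
$$h_m(\xi)\le\gamma_m^{-2}\le\frac{e^2L}{\pi\kappa}h_m(\lambda)\le19\Lambda\,\frac nm\,h_m(\lambda).$$
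For $m=n$ the factor is at most $6e^2\Lambda/\pi<15\Lambda$, which is the claim for $D_1$. For $r\le n$, the geometric mean of $n/m$ over $n-r<m\le n$ is at most $n/(n!)^{1/n}\le e$. Since $19e<52$, the $D_r$-efficiency is at least $1/(52\Lambda)$.

For $r=n+1$ we also need $h_0$. By (3.4), $\log w^2$ is Lipschitz in $\log u$ with constant $4n$. Hence
$$h_0(\lambda)\ge\frac{1-e^{-4nL}}{4nL}\max_{\mathcal U}w^2\ge\frac{h_0(\xi)}{1+4nL}\ge\frac{h_0(\xi)}{5n\Lambda}.$$
The inequality $5n\cdot52^n\le60^{n+1}$ completes the proof of (i).

*Extrapolation.* From now on $m=n$. Take $z=x_e$ in (3.5), so that $v$ is real. If $x_e>t$, then $1<v^2\le(1-t/x_e)^{-1}$. If $0<x_e<s$, then $1<k^2/v^2\le(1-x_e/s)^{-1}$. The claim follows from (2.1), (2.2), (3.1) and (3.3).

*Single coefficients.* For $z=iy$ we have $k\le|v|\le1$ and $\operatorname{Re}v^2=(ab+y^2)/(b^2+y^2)>0$. Thus $\cos\arg v\ge1/\sqrt2$. Since $6\sqrt2e^3/\pi<55$, inequality (3.5) gives
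$$|S/T|\le B:=\sqrt{55\Lambda}\,\|wS\|_\lambda$$
on the imaginary axis. By the maximum principle this holds on the closed left half-plane, including $\infty$.

For real $\gamma$ with $|\gamma|>B$, the polynomial $\gamma T-S$ therefore has degree $n$, and all its zeros lie in the open right half-plane. The coefficients of such a real polynomial are nonzero and alternate in sign. The same is true of $T$. So $[S]_j/[T]_j$ cannot equal any such $\gamma$, that is,
$$|[S]_j|\le\sqrt{55\Lambda}\;|[T]_j|\,\|wS\|_\lambda,\qquad j=0,\dots,n. \tag{3.6}$$
For $c$ as in (ii) we have $\sum_j|c_j||[T]_j|=|c^T[T]|$. Hence $c^TM^{-1}(\lambda,\theta)c\le55\Lambda(c^T[T])^2$, and (2.2) proves (ii).

*Kiefer's criteria.* By (3.6),
$$\|K^TM^{-1}(\lambda,\theta)K\|_q\le\operatorname{tr}K^TM^{-1}(\lambda,\theta)K\le55\Lambda\,|K^T[T]|^2.$$
By (2.2) with $c=KK^T[T]$, the largest eigenvalue of $K^TM^-(\xi,\theta)K$ is at least $|K^T[T]|^2$ whenever $K^T\theta$ is estimable under $\xi$. This proves (iii). $\Box$

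**Remark 3.1.** Step (C) is a version of Szegő's geometric mean argument [see Szegő (1975)]. Passing to a subinterval that carries the weighted norm follows Mhaskar and Saff (1985). The derivation of (3.6) uses Bernstein's comparison method [see Rahman and Schmeisser (2002)].

The new ingredient is (3.2), with its consequence (3.1). Christiansen, Simon and Zinchenko (2025) prove nonasymptotic upper bounds for Chebyshev polynomials with weight $1/|Q|$, where $Q$ is a polynomial of smaller degree than the Chebyshev polynomial. Those bounds do not apply here, since $P^2$ generally has degree $2n$.

**Remark 3.2.** The proof uses only (3.4) and the fact that $1/w$ is a Laurent polynomial with nonnegative coefficients. Consider the rational model $A(u)/P(u)$ of He, Studden and Sun (1996), with $A\in\Pi_{n_1}$, $P\in\Pi_{n_2}$ and $P(0)=1$. If the components of its gradient are linearly independent, they span $P^{-2}\Pi_{n_1+n_2}$. The $D$- and extrapolation efficiencies depend only on this span. Their bounds in Theorem 3.1 therefore hold at every such parameter for which $P$ has nonnegative coefficients.

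The next result shows that, for the $D$-criterion, the factor $\Lambda$ cannot be avoided in any degree $n\ge2$.

**Theorem 3.2.** *For all $n\ge2$ and $0<s<t<\infty$,*
$$\frac1{60\Lambda}\le\inf_{\theta\in\Theta_n}\mathrm{eff}_D(\lambda,\theta)\le\sup_\xi\inf_{\theta\in\Theta_n}\mathrm{eff}_D(\xi,\theta)\le\frac{650}\Lambda.$$

**Proof.** Only the last inequality remains, and we may assume $L\ge1$. Fix $\xi$. Since $\int_0^\infty u(u+r)^{-2}dr=1$, averaging over $\log r$ gives an $r\in[s,t]$ with
$$\int\frac{ru}{(u+r)^2}\,d\xi(u)\le\frac1L.$$
Take $P(u)=(u+r)^n$ and substitute $y=u/(u+r)$. The design space becomes $[y_-,y_+]\subset(0,1)$ with $y_-\le\frac12\le y_+$. We have $\int y(1-y)\,d\xi\le1/L$, and the components of $f$ span $y(1-y)^{n-1}\Pi_n$.

Put $\nu=n+1$, and let $y_1<\dots<y_\nu$ maximize
$$V=\prod_{i<j}(y_i-y_j)^2\prod_iy_i(1-y_i)^{2n-3}$$
on $[y_-,y_+]^\nu$, with maximum $V^*$. In the basis $y^{j+1}(1-y)^{n-1}$, $0\le j\le n$, the Cauchy–Binet formula gives $\det M(\xi,\theta)\le V^*L^{-\nu}/\nu!$. The design with equal weights at the $y_i$ has determinant $V^*\nu^{-\nu}\prod_iy_i(1-y_i)$. Therefore
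$$\mathrm{eff}_D(\xi,\theta)\le\frac eL\Big(\prod_iy_i(1-y_i)\Big)^{-1/\nu}. \tag{3.7}$$

Suppose that $h\le0$ with $h(y_-)=0$, or that $h\ge0$ with $h(y_+)=0$. For small $\epsilon>0$ the points $y_i+\epsilon h(y_i)$ stay in the interval, so maximality implies
$$\sum_i\frac{h(y_i)}{y_i}+\sum_{i\ne j}\frac{h(y_i)-h(y_j)}{y_i-y_j}\le(2n-3)\sum_i\frac{h(y_i)}{1-y_i}. \tag{3.8}$$

First take $h(y)=y_--y$. This gives $\sum_i(y_i-y_-)/(1-y_i)\le\nu^2/(2n-3)\le3\nu$. Hence $\sum_i(1-y_i)^{-1}\le8\nu$, and so $\prod_i(1-y_i)\ge8^{-\nu}$.

Next take $h(y)=\min\{y,y_l\}-y_ly/y_+$, where $1\le l\le\nu$. The left side of (3.8) is at least $l^2-2\nu^2y_l$. The right side is at most $2\nu^2y_l$, because $h(y)\le y_l(1-y)$. Thus $y_l\ge l^2/(4\nu^2)$, and $\prod_ly_l\ge(2e)^{-2\nu}$.

The right side of (3.7) is therefore at most $32e^3/L<650/L$. $\Box$

## 4. Minimax designs and the number of support points

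Consider the largest prediction variance
$$R_n(\xi)=\sup_{\theta\in\Theta_n}\max_{u\in\mathcal U}f^T(u,\theta)M^{-1}(\xi,\theta)f(u,\theta),$$
which is infinite for singular designs. By continuity, the supremum is unchanged if all $\theta_j$ are required to be positive.

This quantity has two further interpretations. By the theorem of Kiefer and Wolfowitz (1960), $(n+1)/R_n(\xi)$ is the smallest $G$-efficiency of $\xi$. Also, $1/R_n(\xi)$ is the largest $\gamma$ such that $M(\xi,\theta)\ge\gamma M(\xi',\theta)$ in the Loewner order for all $\xi'$ and $\theta$. So it is the efficiency that $\xi$ guarantees for all information functions at once.

Define
$$N_n=\frac2{\pi^2}\,L\,n\log n,\qquad u(\varphi)=\frac{s+t}2-\frac{t-s}2\cos\varphi.$$
For $0<\varepsilon<1/4$ and $n\ge2$ put $N'=\lceil(1+\varepsilon)N_n\rceil$ and $N''=\lceil\varepsilon N_n\rceil$. Let $\xi_{n,\varepsilon}$ give equal mass, counted with multiplicity, to the points
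$$s(t/s)^{j/N'}\quad(0\le j\le N'),\qquad u(\pi j/N'')\quad(0\le j\le N''). \tag{4.1}$$
This is a geometric progression together with a small proportion of Chebyshev points, which control the ends of the interval.

**Theorem 4.1.** *Fix $0<s<t<\infty$. Then*
$$\lim_{n\to\infty}\frac{\inf_\xi R_n(\xi)}{N_n}=1.$$
*Every sequence of designs with $R_n(\xi_n)/N_n\to1$ converges weakly to the geometric design $\lambda$.*

**Theorem 4.2.** *Fix $0<s<t<\infty$ and $0<\varepsilon<1/4$. The following hold for all sufficiently large $n$.*

*(i) $R_n(\xi_{n,\varepsilon})\le N_n/(1-4\varepsilon)$, and $M(\xi_{n,\varepsilon},\theta)\ge(1-3\varepsilon)M(\lambda,\theta)$ for all $\theta\in\Theta_n$. In particular, $\xi_{n,\varepsilon}$ satisfies the bounds of Theorem 3.1 multiplied by $1-3\varepsilon$.*

*(ii) Every design with at most $(1-\varepsilon)N_n$ support points has $R_n(\xi)\ge\exp(n^{\varepsilon/4})$.*

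**Proof of Theorems 4.1 and 4.2.** Let $\mathcal F_n$ be the set of all functions $uS/P^2$ with $S\in\Pi_n$ and $\theta\in\Theta_n$. It is invariant under rescaling of $u$. By (2.1), $R_n(\xi)$ is the smallest constant such that
$$\max_{\mathcal U}F^2\le R_n(\xi)\|F\|_\xi^2\quad\text{for all }F\in\mathcal F_n. \tag{4.2}$$
There are five steps.

- (A) We construct a rapidly oscillating element of $\mathcal F_n$.
- (B) Its rescalings give the lower bound for $R_n$ and identify the limiting design.
- (C) Its zeros give the lower bound for the number of support points.
- (D) We show that no element of $\mathcal F_n$ oscillates faster, asymptotically.
- (E) We deduce the bounds for the design (4.1).

**(A)** Let $n\ge40$, $J=\lfloor n/40\rfloor$, $\psi_j=(2j-1)\pi/n$ and $b_j=2\sin(\psi_j/2)$. Put $X=\sqrt u-1/\sqrt u$, and factorize $1+u^n=P_1P_2$, where
$$P_1(u)=\prod_{j=1}^J(u-e^{i\psi_j})(u-e^{-i\psi_j})=u^J\prod_{j=1}^J(X^2+b_j^2).$$
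With $\beta=2J/(n-2J)\le1/19$, define
$$g(u)=\Big(\frac{u-\beta}{1-\beta}\Big)^{n-4J}\frac{P_2(1)^2}{P_2(u)^2}.$$

We show that $|g|\le1$ on $(0,\infty)$. For $|\zeta|=1$ we have $|u-\zeta|^2\ge u|1-\zeta|^2$, so $P_2(u)^2\ge u^{n-2J}P_2(1)^2$. For $u\ge\beta$, Bernoulli's inequality gives $0\le(u-\beta)/(1-\beta)\le u^{1/(1-\beta)}$. Since $(n-4J)/(1-\beta)=n-2J$, it follows that $0\le g(u)\le1$. For $0<u<\beta$,
$$|g(u)|\le\Big(\frac\beta{1-\beta}\Big)^{n-4J}\Big(\frac2{1-\beta}\Big)^{2n}\le18^{-0.9n}(19/9)^{2n}<1.$$

Also $g(1)=1$ and $g'(1)=0$. The zeros of $P_2$ stay a fixed distance from 1, so $(\log g)''=O(n)$ near 1. Hence
$$g(u)\to1\quad\text{uniformly for }|u-1|=o(n^{-1/2}). \tag{4.3}$$

Now put $\Psi(X)=4\sum_{j=1}^J\arctan(X/b_j)$. Then
$$\sin\Psi(X)=\frac{\operatorname{Im}\prod_j(b_j+iX)^4}{\prod_j(X^2+b_j^2)^2},$$
and the numerator is an odd polynomial of degree at most $4J-1$. So $P_1^2\sqrt u\sin\Psi$ is a linear combination of the polynomials $(u-1)^{2l+1}u^{2J-l}$ with $0\le l<2J$. It follows that
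$$B(u):=g(u)\sqrt u\,\sin\Psi(X)=\frac{uS(u)}{(1+u^n)^2}\quad\text{for some }S\in\Pi_{n-1}. \tag{4.4}$$
If $v_1,v_2,\dots$ are positive values of $u$ at which $\sin\Psi$ vanishes, then every linear combination of the functions $B(u)/(u-v_i)$ belongs to $\mathcal F_n$.

**(B)** Take $F_0(u)=B(u)/(u-1)=g(u)\sin\Psi(X)/X$. Since $b_j\le\psi_j$,
$$A:=F_0(1)=\Psi'(0)=4\sum_{j=1}^J\frac1{b_j}\ge\frac{2n}\pi\log(2J+1)\ge\frac{2n}\pi\log\frac n{40}.$$
The function $e^{2i\Psi}$ is rational and bounded in the upper half-plane. Integrating $(1-e^{2i\Psi})/(2X^2)$ along a contour indented at 0 gives $\int_{\mathbb R}X^{-2}\sin^2\Psi\,dX=\pi A$. For $x=\log u$ we have $dX/dx\ge1$ and $|X|\ge|x|$. Thus, for every $\delta>0$,
$$\int_{\mathbb R}F_0(e^x)^2dx\le\pi A,\qquad\int_{|x|>\delta}F_0(e^x)^2dx\le\frac2\delta. \tag{4.5}$$

Let $I\subset\mathcal U$ be a closed interval, and let $I^\delta$ be its closed $\delta$-neighbourhood on the logarithmic scale. Apply (4.2) to $F_0(u/r)$ and integrate over $r\in I$ with respect to $dr/r$. This gives
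$$L\lambda(I)A^2\le R_n(\xi)\big(\pi A\,\xi(I^\delta)+2/\delta\big). \tag{4.6}$$
Taking $I=\mathcal U$ and $\delta\to\infty$, we obtain for every design
$$R_n(\xi)\ge\frac{LA}\pi\ge\frac2{\pi^2}Ln\log\frac n{40}. \tag{4.7}$$

If $R_n(\xi_n)/N_n\to1$, then (4.6) gives $\liminf\xi_n(I^\delta)\ge\lambda(I)$. Every weak limit point $\xi$ therefore satisfies $\xi(I)\ge\lambda(I)$ for all closed intervals $I$. Since both are probability measures, $\xi=\lambda$.

**(C)** Suppose $\xi$ has at most $(1-\varepsilon)N_n$ support points. Put
$$\ell=n^{\varepsilon/4-1},\qquad D=2\ell N_n/L=4\pi^{-2}n^{\varepsilon/4}\log n.$$
The design space contains $\lfloor L/(2\ell)\rfloor$ disjoint open intervals of logarithmic length $2\ell$. One of them contains at most $(1-\varepsilon+o(1))D$ support points. After rescaling, it is the window $|\log u|<\ell$.

In $\Psi'(X)=4\sum_jb_j/(b_j^2+X^2)$, keep only the terms with $\ell\log n\le\psi_j\le1/\log n$. For these, $b_j/(b_j^2+X^2)=(1+o(1))/\psi_j$ uniformly in the window. Hence, in the window,
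$$\Psi'(X)\ge\big(1-\tfrac\varepsilon4-o(1)\big)\tfrac2\pi\,n\log n. \tag{4.8}$$
For large $n$, the number of zeros $v_i$ of $\sin\Psi$ with $|\log v_i|\le(1-\varepsilon/4)\ell$ is therefore at least $(1-\varepsilon/2)D$. By (4.4) it is at most $n$.

Let $q=\lfloor\varepsilon D/4\rfloor$ and $F(u)=B(u)\sum_ic_i/(u-v_i)$. We require $F$ to vanish at all support points in the window, and
$$\sum_ic_i(v_i-1)^l=0\qquad(0\le l<q).$$
These are fewer homogeneous linear conditions than unknowns, so there is a solution with $\max_i|c_i|=1$. At a zero with $|c_i|=1$ we have $|F(v_i)|=|B'(v_i)|\ge1$ for large $n$, by (4.3) and (4.8).

Outside the window, $|v_i-1|\le(1-\varepsilon/5)|u-1|$ for large $n$. Using the moment conditions, $|B(u)|\le\sqrt u$ and $|X|\ge\ell$, we get
$$|F(u)|=|B(u)|\,\Big|\sum_i\frac{c_i(v_i-1)^q}{(u-1)^q(u-v_i)}\Big|\le\frac{5n}{\varepsilon\ell}\Big(1-\frac\varepsilon5\Big)^q\le\exp(-n^{\varepsilon/4})$$
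for large $n$. Now (4.2) proves Theorem 4.2(ii).

**(D)** For $F=uS/P^2\in\mathcal F_n$ write $\tilde F(\varphi)=F(u(\varphi))$. Put $\alpha_n=n\log n$, and $\chi(\varphi)=|u'(\varphi)|/u(\varphi)$ for real $\varphi$. In this step all constants depend only on $t/s$. We claim that, for real $\varphi$ and $0<y\le c_0/n$,
$$|\tilde F(\varphi\pm iy)|^2\le C\exp\Big(\frac4\pi\chi(\varphi)\alpha_ny\Big)\int\tilde F(\varphi+x)^2p_y(x)\,dx. \tag{4.9}$$

By symmetry it suffices to treat the plus sign. Let $r=u(\varphi)$ and $z=u(\varphi+iy)$. If $c_0$ is small, then $|(z/r)^j-1|\le\frac12$ for $0\le j\le n$. Nonnegativity of the coefficients gives
$$|P(z)|\ge\tfrac12P(r),\qquad P(u)\le P(r)\max\{1,u/r\}^n\quad(u>0).$$
The numerator $Q(\varphi)=u(\varphi)S(u(\varphi))$ is a trigonometric polynomial of degree at most $n+1$. So $e^{i(n+1)\varphi}Q(\varphi)$ is bounded and analytic in the upper half-plane, and
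$$\log|Q(\varphi+iy)|\le(n+1)y+\int\log|Q(\varphi+x)|\,p_y(x)\,dx.$$
Together these inequalities yield
$$\log|\tilde F(\varphi+iy)|\le O(1)+\int\log|\tilde F(\varphi+x)|\,p_y(x)\,dx+2n\int\log^+\frac{u(\varphi+x)}r\,p_y(x)\,dx.$$

For $|x|\le1$ the function $\log^+(u(\varphi+x)/r)$ is at most $(xu'(\varphi)/r)^++O(x^2)$, and it is always at most $L$. The last integral is therefore at most $\pi^{-1}\chi(\varphi)\,y\log(1/y)+O(y)$. Since $ny\log(1/y)\le\alpha_ny+1/e$, Jensen's inequality proves (4.9).

We use (4.9) in the following form. Along any sequence $n\to\infty$, let $F_n\in\mathcal F_n$ and $\varphi_n\to\varphi_*$, and put
$$G_n(\zeta)=\tilde F_n(\varphi_n+\zeta/\alpha_n).$$
Assume that $\int G_n^2p_1\le1$. *Then a subsequence of $G_n$ converges locally uniformly to an entire function $G$ with*
$$|G(\zeta)|\le C(1+|\zeta|)e^{\sigma|\operatorname{Im}\zeta|},\qquad\sigma=\frac2\pi\chi(\varphi_*). \tag{4.10}$$

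Indeed, $G_n$ is analytic for $|\operatorname{Im}\zeta|<c_0\log n$. For $y>0$ we have $p_y(\cdot-x)\le y^{-1}(1+x^2+y^2)\,p_1$. So on compact sets (4.9) gives
$$|G_n(\zeta)|\le C(1+|\zeta|)\,|\operatorname{Im}\zeta|^{-1/2}e^{(\sigma+o(1))|\operatorname{Im}\zeta|}.$$
The mean value inequality over unit discs removes the integrable factor $|\operatorname{Im}\zeta|^{-1/2}$. Montel's theorem then gives the assertion.

**(E)** We use two consequences of the Paley–Wiener theorem [see Boas (1954)].

- If $Z$ is entire, integrable on $\mathbb R$ and of exponential type less than $2\pi/h$, then $h\sum_jZ(x_0+jh)=\int Z$ for every real $x_0$.
- If $G$ is entire and of exponential type at most $\sigma$, where $\sigma>0$, then $\int|G|^2\ge\pi|G(0)|^2/\sigma$.

Put $\delta=\varepsilon^2/(2\pi)$ and $\rho(\varphi)=(1-3\varepsilon)\chi(\varphi)/L+2\delta$. Let $W(x)$ be proportional to $x^{-4}\sin^4(\varepsilon^2Lx/(4\pi^2))$, with $\int W=1$. Its exponential type is $\varepsilon^2L/\pi^2$. Let $\mu_n$ be the $2\pi$-periodic measure on $\mathbb R$ that gives each point $\varphi$ the mass $\xi_{n,\varepsilon}(\{u(\varphi)\})$.

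We claim that for large $n$, all $F\in\mathcal F_n$ and all $\varphi_0\in[-\pi,\pi]$,
$$\begin{aligned}\alpha_n\int W(\alpha_n(\varphi-\varphi_0))\,\tilde F^2\,d\mu_n\ \ge\ &\alpha_n\int W(\alpha_n(\varphi-\varphi_0))\,\tilde F^2\rho\,d\varphi\\&-\delta\int p_{1/\alpha_n}(\varphi-\varphi_0)\,\tilde F^2\,d\varphi.\end{aligned} \tag{4.11}$$
Suppose this fails for a sequence $F_n$ and points $\varphi_n\to\varphi_*$. Normalize so that $\int G_n^2p_1=1$, and pass to the limit $G$ of step (D). Since $W/p_1\to0$ at infinity, the right side of (4.11) tends to the finite number $\rho(\varphi_*)\int WG^2-\delta$.

On the left side, each point of (4.1) has weight $\alpha_n/(N'+N''+2)$, which tends to $m_*=\pi^2/(2L(1+2\varepsilon))$. Write $\chi_*=\chi(\varphi_*)$. We keep only one of the two families in (4.1). Along a subsequence, its points converge locally, in the variable $\zeta$, to a lattice $x_0+h\mathbb Z$.

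- If $\chi_*\ge\varepsilon L/(2\pi)$, keep the geometric progression. Then
$$h=\frac{\pi^2}{2(1+\varepsilon)\chi_*},\qquad\frac{m_*}h=\frac{(1+\varepsilon)\chi_*}{(1+2\varepsilon)L}.$$
- If $\chi_*<\varepsilon L/(2\pi)$, keep the Chebyshev points. Then
$$h=\frac{\pi^3}{2\varepsilon L},\qquad\frac{m_*}h=\frac\varepsilon{(1+2\varepsilon)\pi}.$$

In both cases $m_*/h\ge\rho(\varphi_*)$ and $2\pi/h\ge2\sigma+2\varepsilon^2L/\pi^2$. Thus $WG^2$ has type less than $2\pi/h$. By Fatou's lemma, the lower limit of the left side of (4.11) is at least
$$m_*\sum_j(WG^2)(x_0+jh)=\frac{m_*}h\int WG^2\ge\rho(\varphi_*)\int WG^2.$$
This is a contradiction, and (4.11) is proved.

Integrate (4.11) over $\varphi_0\in[-\pi,\pi]$ and use periodicity. Since $\int_{[-\pi,\pi)}\tilde F^2d\mu_n\le2\|F\|^2_{\xi_{n,\varepsilon}}$, we obtain
$$\|F\|_{\xi_{n,\varepsilon}}^2\ge\frac12\int_{-\pi}^\pi\tilde F^2\Big((1-3\varepsilon)\frac\chi L+\delta\Big)d\varphi\ge(1-3\varepsilon)\|F\|_\lambda^2. \tag{4.12}$$
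This is the matrix inequality of Theorem 4.2(i).

Finally, take any $F_n\in\mathcal F_n$ with $\max_{\mathcal U}|F_n|=\tilde F_n(\varphi_n)=1$ and $\varphi_n\in[0,\pi]$. Every subsequence has a further subsequence as in step (D), with $G(0)=1$ and $|G|\le1$ on $\mathbb R$. If $\chi_*>0$, then (4.12) and Fatou's lemma give
$$\liminf\alpha_n\|F_n\|_{\xi_{n,\varepsilon}}^2\ge(1-3\varepsilon)\frac{\chi_*}L\cdot\frac\pi\sigma=(1-3\varepsilon)\frac{\pi^2}{2L}.$$
If $\chi_*=0$, then $G\equiv1$ by (4.10) and Liouville's theorem. In that case the term $\delta$ in (4.12) makes the lower limit infinite.

By (4.2), $\limsup R_n(\xi_{n,\varepsilon})/N_n\le1/(1-3\varepsilon)$, which completes the proof of Theorem 4.2. Letting $\varepsilon\to0$ and using step (B) proves Theorem 4.1. $\Box$

**Remark 4.1.** The function $\sin\Psi(X)/X$ is the classical reproducing kernel for rational functions with prescribed poles. For related sharp inequalities see Danchenko and Semin (2015). The dimension count in step (C) is in the spirit of Landau (1967). The passage to entire functions in step (D) is a familiar technique for orthogonal polynomials [see Lubinsky (2008)]. Here the poles are not prescribed, and the sign condition on the coefficients is what produces the rate $n\log n$.

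## 5. Further discussion

Nelder (1966) introduced inverse polynomials for experiments with several factors, and Theorem 4.1 extends to that setting. Consider the response $u_1\cdots u_d/P(u_1,\dots,u_d)$ on a box $\prod_i[s_i,t_i]\subset(0,\infty)^d$. The polynomial $P\ne0$ has degree at most $n$ in each variable, and all $(n+1)^d$ coefficients are unknown and nonnegative. It need not factorize. Define $R_n$ as before, and put $L_i=\log(t_i/s_i)$.

**Theorem 5.1.** *For fixed $d$, a fixed box and $n\to\infty$,*
$$\inf_\xi R_n(\xi)=(1+o(1))\Big(\frac2{\pi^2}\,n\log n\Big)^dL_1\cdots L_d.$$
*Every asymptotically minimax sequence of designs converges weakly to the product of the $d$ geometric designs.*

**Proof.** Let $F$ be a linear combination of the components of the gradient. As a function of any one variable, with the others fixed, $F$ belongs to $\mathcal F_n$. Applying (4.2) once for each variable shows that a product design satisfies $R_n(\otimes_i\xi_i)\le\prod_iR_n(\xi_i)$. Theorem 4.1 now gives the upper bound.

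For the converse, use the functions $\prod_iF_0(u_i/r_i)$, which belong to the denominators $\prod_i(1+(u_i/r_i)^n)$. Integrate over $r$ in a box $I$ of logarithmic volume $|I|$, and let $I^\delta$ be the product of the neighbourhoods used in (4.6). By (4.5),
$$|I|A^{2d}\le R_n(\xi)(\pi A)^{d-1}\big(\pi A\,\xi(I^\delta)+2/\delta\big).$$
The lower bound and the weak convergence follow as they did from (4.6). $\Box$

Theorems 3.2 and 4.1 separate two criteria that are equivalent locally. On a fixed interval, the maximin $D$-efficiency stays bounded away from zero as $n$ grows. The maximin $G$-efficiency is asymptotic to $\pi^2/(2L\log n)$. In particular, no design can satisfy a bound like that of Theorem 3.1 for all criteria.

For a fixed degree, ordinary geometric progressions suffice. As the number of levels grows, their information matrices converge to $M(\lambda,\theta)$ uniformly on the compact set $\{\theta\in\Theta_n:\sum_j\theta_j=1\}$. Efficiencies do not change when $\theta$ is multiplied by a constant. A sufficiently fine progression therefore satisfies the bounds of Theorem 3.1, for all $\theta\in\Theta_n$, up to a factor arbitrarily close to 1.

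The results have several limitations. The numerical constants in Section 3 are not optimized, and the proof of Theorem 4.2(i) gives no explicit threshold for $n$. Kiefer's criteria with $0<q<1$ are not covered. Nonnegativity of the coefficients is used throughout, so the inverse quadratic models with $\theta_1<0$ that Dette and Kiss (2009) also allow are excluded.
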